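\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Note on an Elementary Proof of the Rank Bound in the Symmetric Toeplitz Matrix Completion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least rank of a real symmetric Toeplitz matrix subject to $m$ linear constraints. Yan, Guo and Xu bounded this rank by $2m$, using the trigonometric moment problem and duality for semi-infinite programs. This note proves their theorem in a few lines. Symmetric Toeplitz matrices are spanned by those of rank at most two, and $m$ of these suffice to solve $m$ linear equations. The same argument gives $2m-1$ when the constraints prescribe entries. Separate examples show that both bounds are attained for every $m$.
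\end{abstract}

\section{Introduction}

Low rank matrix completion asks for a matrix of least rank that agrees with given data \cite{CR}. In signal processing the unknown is often the covariance matrix of a real stationary process, and so it is symmetric and Toeplitz. If the entries of such a matrix $M\in\mathbb R^{n\times n}$ are observed on a nonempty set $\Omega$ of positions, the problem reads
\begin{equation}\label{entries}
\begin{array}{ll}
\min & r(X)\\
\text{s.t.} & X_{kj}=M_{kj},\quad (k,j)\in\Omega,\\
& X\in\mathbb R^{n\times n}\text{ is symmetric and Toeplitz},
\end{array}
\end{equation}
where $r(X)$ denotes the rank. Some algorithms for this problem need a guess of the optimal rank, which makes an a priori bound useful.

Yan, Guo and Xu \cite[Theorem 1]{YGX} proved that the optimal rank is at most $2m$ under any $m$ independent linear constraints. They write the unknown as a difference of two positive semidefinite Toeplitz matrices and represent both by measures. They then pass to a dual semi-infinite program, verify boundedness and the Slater condition, and use complementary slackness to reduce the measures to $m$ atoms. Yan, Xu and Li \cite{YXL} later applied trigonometric moments and semi-infinite programming to obtain the bound $2m$ in the nonsymmetric case.

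The purpose of this note is to prove the theorem of \cite{YGX} by linear algebra alone. First, we write down symmetric Toeplitz matrices of rank at most two that span all the others. Then, we select a basis among their images under the constraint map and expand the data in it. The problem places no sign condition on the coefficients of this expansion, so positivity, measures and duality are not needed.

Both ingredients have a history. Our rank two matrices are real exponential versions of the cosine matrices in Carath\'eodory's Vandermonde decomposition \cite{Car}, which \cite{YGX} also uses. Selecting a basis is the standard first bound on the length of a decomposition; see, for instance, \cite[Section 2.1]{BT}. The closest earlier step is in the proof of \cite[Lemma 2]{YGX}, where $m$ independent images of cosine vectors serve to bound the dual feasible set. Our observation is that such a family already solves the original problem. We have not found this proof, or the examples showing sharpness, in the literature.

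Section 2 fixes the notation and the model. Section 3 proves the upper bound and afterwards shows that it cannot be lowered. Section 4 concludes.

\section{Preliminaries}

This section contains only notation and the formulation of the problem.

\medskip\noindent
\textbf{Notation.} All matrices and vectors are real. Coordinates in $\mathbb R^n$ are numbered from $0$ to $n-1$, the standard basis is $e_0,\dots,e_{n-1}$, and $\mathbf 1=(1,\dots,1)^T$. The letter $i$ is the imaginary unit.

\begin{mydef}
The symmetric Toeplitz matrix of $x=(x_0,\dots,x_{n-1})^T\in\mathbb R^n$ is
\[
T(x)=\big(x_{|k-j|}\big)_{k,j=0}^{n-1}.
\]
\end{mydef}

The map $T$ is linear. Given $B\in\mathbb R^{m\times n}$ and $d\in\mathbb R^m$, the program studied in \cite{YGX} is
\begin{equation}\label{general}
\begin{array}{ll}
\min & r(T(x))\\
\text{s.t.} & Bx=d.
\end{array}
\end{equation}
We write $v(B,d)$ for its optimal value. Problem \eqref{entries} is the special case in which the rows of $B$ are distinct vectors $e_l^T$, one for each value $l=|k-j|$ with $(k,j)\in\Omega$.

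\section{Upper Bound for the Rank of the Optimal Matrix}

The following statement contains \cite[Theorem 1]{YGX}. Assumption 1 of that paper concerns an auxiliary program and is not required here.

\begin{thm}\label{main}
If program \eqref{general} is feasible, then $v(B,d)\le 2r(B)$. In particular, if $B$ has full row rank $m$, then $v(B,d)\le 2m$ for every $d\in\mathbb R^m$.
\end{thm}

\begin{proof}
For $z>0$, let $c(z)=(z^j+z^{-j})_{j=0}^{n-1}\in\mathbb R^n$. The $(k,j)$ entry of $T(c(z))$ is $z^kz^{-j}+z^{-k}z^j$, so $T(c(z))$ is a sum of two matrices of rank one.

The vectors $c(z)$ span $\mathbb R^n$. Indeed, if $p\in\mathbb R^n$ is orthogonal to all of them, then the polynomial $z^{n-1}\sum_jp_j(z^j+z^{-j})$ vanishes for all $z>0$. Its coefficients are $p_{n-1},\dots,p_1,2p_0,p_1,\dots,p_{n-1}$, so $p=0$.

Hence the vectors $Bc(z)$ span the range of $B$, and we can select from them a basis $Bc(z_1),\dots,Bc(z_s)$, where $s=r(B)$. Since $d$ lies in this range, $d=\sum_{l=1}^s\lambda_lBc(z_l)$ for some real $\lambda_l$. Then $x=\sum_{l=1}^s\lambda_lc(z_l)$ satisfies $Bx=d$, and
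\[
r(T(x))\le\sum_{l=1}^s r\big(T(c(z_l))\big)\le 2s.\qedhere
\]
\end{proof}

This completes the proof of the theorem of \cite{YGX}. The rest of the section gives complements to it.

The bound is described in \cite{YGX} as ``smaller than $2m$'', while the inequality derived there is $v(B,d)\le 2m$. The strict inequality does hold for the completion problem proper.

\begin{cor}\label{strict}
If program \eqref{general} is feasible and $B\mathbf 1\ne0$, then $v(B,d)\le 2r(B)-1$. In particular, the optimal value of \eqref{entries} is at most $2m-1$, where $m$ is the number of prescribed coordinates of $x$.
\end{cor}

\begin{proof}
Since $Bc(1)=2B\mathbf 1\neq0$, the basis above can be selected with $z_1=1$, and $T(c(1))=2\cdot\mathbf 1\mathbf 1^T$ has rank one. In problem \eqref{entries}, every coordinate of $B\mathbf 1$ equals $1$.
\end{proof}

\begin{rem}
Without symmetry, one can use the rank one Toeplitz matrices $(z^{j-k})_{k,j}$, $z>0$. By the same polynomial argument they span all real Toeplitz matrices of a given size. Thus $m$ consistent linear constraints on a real Toeplitz matrix always have a solution of rank at most $m$; compare the bound $2m$ in \cite{YXL}.
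\end{rem}

We now show that Theorem \ref{main} and Corollary \ref{strict} are sharp. For an integer $l$, put
\[
a_l=\int_{-1}^1e^{lt}\,dt,\qquad\text{so that}\quad a_{-l}=a_l .
\]
The next lemma adapts the usual proof that a moment matrix is positive definite. It shows that prescribing every other diagonal can force a real Toeplitz matrix to be nonsingular.

\begin{lem}\label{nonsing}
Let $N\ge0$, and let $y_{-N},\dots,y_N$ be real numbers such that
\begin{equation}\label{alt}
y_{2p-N}=(-1)^pa_{2p-N},\qquad p=0,\dots,N.
\end{equation}
Then the matrix $(y_{k-j})_{k,j=0}^N$ is nonsingular.
\end{lem}

\begin{proof}
Reversing the order of the columns gives $H=(y_{k+j-N})_{k,j=0}^N$. Suppose that $Hu=0$ with $u\in\mathbb R^{N+1}$, and let $U(z)=\sum_ju_jz^j$.

In any sum of the form $\sum_{k,j}(-1)^ku_ku_jh_{k+j}$, the terms $(k,j)$ and $(j,k)$ cancel when $k+j$ is odd. Such a sum therefore depends only on the $h_l$ with $l$ even. For even $l$, condition \eqref{alt} says that $y_{l-N}=\int_{-1}^1(ie^t)^le^{-Nt}\,dt$. Consequently,
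\begin{align*}
0=\sum_{k,j}(-1)^ku_ku_j\,y_{k+j-N}
&=\int_{-1}^1U(-ie^t)\,U(ie^t)\,e^{-Nt}\,dt\\
&=\int_{-1}^1|U(ie^t)|^2e^{-Nt}\,dt .
\end{align*}
So $U$ has infinitely many zeros, and $u=0$.
\end{proof}

\begin{prop}\label{sharp}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] If $n\ge 2m-1$, some instance of \eqref{entries} with $m$ prescribed coordinates has optimal value $2m-1$.
\item[(b)] If $n\ge 2m+1$, there are $B\in\mathbb R^{m\times n}$ of full row rank and $d\in\mathbb R^m$ with $v(B,d)=2m$.
\end{enumerate}
\end{prop}

\begin{proof}
By Corollary \ref{strict} and Theorem \ref{main}, only the lower bounds need proof.

(a) Prescribe
\[
x_{2q}=(-1)^{m-1+q}a_{2q},\qquad q=0,\dots,m-1.
\]
For any feasible $x$, the numbers $y_l=x_{|l|}$ satisfy \eqref{alt} with $N=2m-2$, as one sees by taking $q=|p-m+1|$. By Lemma \ref{nonsing}, the leading block of $T(x)$ of order $2m-1$ is nonsingular.

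(b) Impose the constraints
\[
x_{2q}-x_{2q-2}=(-1)^{m-1+q}a_{2q-1},\qquad q=1,\dots,m.
\]
They are independent, because the $q$th is the first to involve $x_{2q}$. For any feasible $x$, put $N=2m-1$ and $y_l=x_{|l+1|}-x_{|l-1|}$ for $|l|\le N$. With $p=m-1+q$, the constraints are exactly \eqref{alt} for $m\le p\le N$. The cases $p<m$ follow on replacing $p$ by $N-p$, since $y_{-l}=-y_l$, $a_{-l}=a_l$ and $N$ is odd. Finally,
\[
y_{k-j}=(e_{k+1}-e_k)^T\,T(x)\,(e_j+e_{j+1}),\qquad 0\le k,j\le N.
\]
The nonsingular matrix of Lemma \ref{nonsing} thus has the form $P^TT(x)Q$, and so $r(T(x))\ge N+1=2m$.
\end{proof}

\section{Conclusion}

The bound $2m$ of Yan, Guo and Xu follows from selecting a basis among the images of symmetric Toeplitz matrices of rank at most two. For $n\ge 2m+1$, the largest possible optimal rank is exactly $2m$ under $m$ linear constraints, and exactly $2m-1$ when $m$ coordinates are prescribed. These are worst-case statements. The lower bound for random data suggested by the experiments in \cite{YGX} is a different question, which we do not treat.

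\end{document}
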